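# Sliding-Seeking Dynamics: A Speed Limit for Forgetting the Initial Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliding-seeking control replaces the projection onto a convex feasible set by a switch between descending the cost and descending the constraint. This paper asks whether the underlying switched gradient flow forgets its initial condition when a smooth, strongly convex cost varies in time, as the projected gradient flow always does. The answer is governed by an explicit speed limit, which depends on the Hessian bounds of the cost, the size of the constraint gradient, and the curvature of the boundary. Bounded solutions that stay below the limit are locally exponentially stable, under a multiplier condition that is vacuous for affine and spherical constraints. For an affine constraint, one such solution attracts all others. The limit is sharp over the class of costs for affine and spherical constraints, and for every smooth planar convex body whose constraint gradient has constant norm on the boundary. In the planar versions of these cases, at any higher speed, the period map of a suitable periodic quadratic cost approximates any prescribed interval map. This gives chaos and arbitrarily many coexisting regimes, and the regimes persist in the zeroth-order algorithm.

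**Keywords:** Time-Varying Optimization, Sliding Modes, Incremental Stability, Entrainment

## 1. Introduction

This paper studies the steady-state response of an online algorithm for convex problems with a time-varying cost and a safety constraint. When such an algorithm runs in closed loop, one would like its long-run behavior to be determined by the data alone. Two copies started at different points should eventually agree, and a periodic cost should produce a single periodic response. For strongly convex costs, the projected gradient flow has these properties however fast the cost changes, because the normal cone is monotone (Brezis, 1973). Davydov et al. (2023) develop a general theory of time-varying optimization around this kind of contraction.

The sliding-seeking controller of Galarza-Jimenez et al. (2022) avoids projections. It descends the cost at feasible points and the constraint function at infeasible points, following Polyak (1967) and Gerard et al. (2009), and it estimates both gradients from measurements. Its guarantee is convergence to a neighborhood of the optimizer under sufficiently slow variation, which does not say whether solutions approach each other. Recent sliding-mode solvers, such as that of Hoteit et al. (2026), converge exponentially on static problems. For discontinuous systems in general, sufficient conditions for incremental stability were given by Pavlov et al. (2007) and Fiore et al. (2016), and, in the absence of sliding, by Burden et al. (2018). The criterion of Fiore et al. (2016) asks for a single norm that is compatible with both vector fields and with their jump across the switching surface. In the Euclidean norm the jump must be normal to the surface, which here forces the sliding velocity to vanish. None of these results locates the point at which incremental stability is lost.

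We show that it is lost at a definite speed. Let the Hessian of the cost lie between $mI$ and $LI$, let $|\nabla c|\ge g$ on the boundary of the feasible set $\{c\le0\}$, and let $K$ bound the curvature of that boundary. The speed limit $v^*$ is the positive root of

$$\Gamma(v):=\frac{L+m}{2}-\frac{L-m}{2}\sqrt{1+\frac{v^2}{g^2}}-\frac{Kv^2}{g}. \tag{1}$$

We prove three main results about the switched gradient flow.

- Bounded solutions with speed at most $v<v^*$ are locally exponentially stable. A bound on the multiplier is needed in general, but not for affine or spherical constraints.
- For an affine constraint, one such solution attracts every other solution, however distant or fast.
- In the plane, suppose that $L>m$ or that the feasible set is bounded. Above the limit computed at any one boundary point, any interval map can be approximated by the period map of a periodic quadratic cost.

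Norms with a corner along the boundary are a known way to handle oblique reflection (Dupuis and Ishii, 1991; see also Fiore et al., 2016, Prop. 2). We use a state-dependent function of this kind, shaped so that no constant is lost. The construction above the limit is related to the use of wall friction to shape particle swarms with a shared input (Shahrokhi et al., 2016).

Sections 2 and 3 fix the notation and the problem. The results are stated in Section 4 and proved in Section 5. Section 6 works out examples, and Section 7 concludes.

## 2. Preliminaries

We work in $\mathbb R^n$, $n\ge2$, with Euclidean norm $|\cdot|$ and closed unit ball $\mathbb B$. We write $\mathrm{bd}$ and $\mathrm{int}$ for boundary and interior, $|z|_{\mathcal S}$ for the distance to a set $\mathcal S$, and $[x]_+=\max\{x,0\}$. Statements about time derivatives hold almost everywhere. We often use that an absolutely continuous function has zero derivative almost everywhere on its zero set.

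Given $0<m\le L$, put $M:=(L+m)/2$ and $\ell:=(L-m)/2$. A symmetric matrix $Q$ is *admissible* if $mI\preceq Q\preceq LI$. Then $|Q-MI|\le\ell$, so

$$\zeta^\top Q\delta\ \ge\ M\,\zeta\cdot\delta-\ell\,|\zeta||\delta|\qquad\text{for all }\zeta,\delta\in\mathbb R^n. \tag{2}$$

For $s>0$ and $0\le Y\le r$, write $Y=r\sin\psi$ with $\psi\in[0,\pi/2]$, and define

$$W_s(r,Y):=\begin{cases}\sqrt{r^2-Y^2}+sY&\text{if }\tan\psi\le s,\\ r\sqrt{1+s^2}&\text{otherwise.}\end{cases} \tag{3}$$

This function is continuously differentiable in $(r,Y,s)$ for $r>0$. It satisfies $W_s(r,0)=r$, $r\le W_s\le r\sqrt{1+s^2}$, and $0\le\partial_sW_s\le r$. The pair $(P_1,P_2):=(\partial_rW_s,\partial_YW_s)$ equals $(\sec\psi,\ s-\tan\psi)$ in the first case and $(\sqrt{1+s^2},0)$ in the second. In both cases $0\le P_2\le s$ and

$$P_1+P_2\sin\psi=\frac{W_s}{r},\qquad P_1\sin\psi+P_2\ge s,\qquad P_1^2+2P_1P_2\sin\psi+P_2^2=1+s^2. \tag{4}$$

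## 3. Problem Formulation

The task is to minimize a time-varying cost $\phi_t$ over $\mathcal A:=\{z:c(z)\le0\}$, under the following assumptions.

**Assumption 1** *Each $\phi_t$ is twice continuously differentiable with admissible Hessian, $\nabla\phi_t(z)$ is measurable in $t$, and $\sup_t|\nabla\phi_t(0)|<\infty$.* □

**Assumption 2** *The function $c$ is convex and twice continuously differentiable, $c(z_\circ)<0$ for some $z_\circ$, and $\mathrm{bd}(\mathcal A)\neq\emptyset$. On $\mathrm{bd}(\mathcal A)$, $\nabla^2c$ is bounded and $|\nabla c|\ge g>0$.* □

**Assumption 3** *Either $c$ is affine and $K=0$, or $K>0$ and $\mathcal A=\mathcal A_0+K^{-1}\mathbb B$ for a closed convex set $\mathcal A_0$.* □

If $\mathcal A$ is bounded, Blaschke's rolling theorem says that Assumption 3 holds with $K$ equal to the largest principal curvature of $\mathrm{bd}(\mathcal A)$ (Schneider, 2014, Sec. 3.2). We call $c$ *spherical* if $\nabla^2c$ is a constant positive multiple of $I$. The outward unit normal is $\nu:=\nabla c/|\nabla c|$.

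The model-based sliding-seeking dynamics, in Krasovskii form, are

$$\dot z=-(1-\alpha)\nabla\phi_t(z)-\alpha\nabla c(z),\qquad \alpha\in\begin{cases}\{0\}&\text{if }c(z)<0,\\ [0,1]&\text{if }c(z)=0,\\ \{1\}&\text{if }c(z)>0.\end{cases} \tag{5}$$

We call a solution *feasible* if it lies in $\mathcal A$.

**Lemma 1** *Under Assumptions 1–3, system (5) has a unique complete solution from each initial condition. The set $\mathcal A$ is forward invariant, and it is reached in a time that is bounded on bounded sets of initial conditions. A feasible solution satisfies*

$$(1+\lambda)\dot z=-\nabla\phi_t(z)-\lambda\nabla c(z),\qquad\lambda\ge0, \tag{6}$$

*where $\lambda=0$ in $\mathrm{int}(\mathcal A)$, while $\lambda=-\nabla c\cdot\nabla\phi_t/|\nabla c|^2$ and $\nabla c\cdot\dot z=0$ on $\mathrm{bd}(\mathcal A)$. In particular, $(1+\lambda)|\dot z|\le|\nabla\phi_t(z)|$ and $\lambda\le|\nabla\phi_t(z)|/g$.* □

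The right-hand side of (6) is the projected gradient, so (5) is the projected gradient flow slowed down by the factor $1+\lambda$. For a static cost this only changes the parametrization of each orbit. For a time-varying cost, different solutions run on different clocks while receiving the same input. Our question is when they still converge to each other.

## 4. Speed Limit and Main Results

The function $\Gamma$ in (1) satisfies $\Gamma(0)=m$. If $L=m$ and $K=0$, it is constant and we set $v^*=\infty$. Otherwise it decreases strictly and has one positive root $v^*$. In particular,

$$v^*=\frac{2\sqrt{mL}}{L-m}\,g\quad\text{if }K=0,\qquad\qquad v^*=\sqrt{\frac{mg}{K}}\quad\text{if }L=m.$$

For general constraints we also need

$$D(v):=\sup\left[-\Big(e+\frac{e\cdot u}{|\nabla c(z)|^2}\big(u-\nabla c(z)\big)\Big)^{\!\top}\nabla^2c(z)\,e\right]_+, \tag{7}$$

where the supremum is over $z\in\mathrm{bd}(\mathcal A)$ and tangent vectors $e,u$ at $z$ with $|e|=1$ and $|u|\le v$. The function $D$ is continuous, and completing the square gives

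$$D(v)\le\frac{v^2}{4g^2}\Big(1+\frac{v^2}{g^2}\Big)\sup_{\mathrm{bd}(\mathcal A)}|\nabla^2c|. \tag{8}$$

By inspection, $D\equiv0$ if $c$ is affine or spherical. The same is true if $n=2$ and $|\nabla c|$ is constant on the boundary, because then $u$ is parallel to $e$ and $\nabla c^\top\nabla^2c\,e=0$.

A solution is *$(v,\Lambda)$-slow* if it is bounded and, from some time $t_0$ on, it is feasible with $|\dot z|\le v$ and $\lambda\le\Lambda$. By Lemma 1, every bounded solution admits some finite $\Lambda$.

**Theorem 2** *Let Assumptions 1–3 hold, let $\Gamma(v)>\Lambda D(v)$, and let $0<\gamma<(\Gamma(v)-\Lambda D(v))/(1+\Lambda)$.*

*(i) If $\bar z$ is $(v,\Lambda)$-slow from time $t_0$, there are $r_1,C_1>0$ with the following property. If $t_1\ge t_0$ and a solution $z$ has $z(t_1)\in\mathcal A$ and $|z(t_1)-\bar z(t_1)|\le r_1$, then*
$$|z(t)-\bar z(t)|\le C_1e^{-\gamma(t-t_1)}|z(t_1)-\bar z(t_1)|\qquad\text{for all }t\ge t_1.$$

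*(ii) If all solutions starting in a connected set are $(v,\Lambda)$-slow, then any two of them differ by $O(e^{-\gamma t})$.* □

On bounded feasible sets the hypothesis can be checked from the data.

**Corollary 3** *Let Assumptions 1–3 hold with $\mathcal A$ bounded. Let $G$ bound $|\nabla\phi_t|$ on $\mathcal A$, and let $\Lambda$ bound $[-\nabla c\cdot\nabla\phi_t]_+/|\nabla c|^2$ on $\mathrm{bd}(\mathcal A)$. Let $\omega\in[0,\infty]$ be a Lipschitz constant of $t\mapsto\nabla\phi_t(z)$ for all $z\in\mathcal A$. Suppose that*
$$\Gamma(v_0)>\Lambda D(v_0),\qquad v_0:=\min\{G,\ (1+\Lambda)\omega/m\}.$$
*Then any two solutions of (5) converge to each other exponentially. If the cost is $T$-periodic, exactly one solution is $T$-periodic.* □

This condition holds when the variation is slow, since $\Gamma(0)>0=D(0)$. It also holds for arbitrarily fast variation once $c$ is replaced by $kc$ with $k$ large, because then $\Gamma(G)\to m$ and, by (8), $\Lambda D(G)\to0$.

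For an affine constraint, a single slow solution is enough.

**Theorem 4** *Let Assumption 1 hold and let $c$ be affine with $|\nabla c|=g>0$. Suppose that (5) has a bounded feasible solution $\bar z$ with $|\dot{\bar z}|\le v$, where $0<v<v^*$. Then every solution converges to $\bar z$ exponentially. More precisely, for each $R>0$ there is $\gamma_R>0$ such that every feasible solution with $|z(0)-\bar z(0)|\le R$ satisfies*
$$|z(t)-\bar z(t)|\le\sqrt{1+v^2/g^2}\;e^{-\gamma_Rt}\,|z(0)-\bar z(0)|\qquad\text{for all }t\ge0.$$ □

We now turn to higher speeds. For $n=2$ and $p\in\mathrm{bd}(\mathcal A)$, let $\Gamma_p$ be the function (1) with $g$ replaced by $|\nabla c(p)|$ and $K$ by the curvature $K_p$ at $p$. For a $T$-periodic cost, let $\mathcal P:z(0)\mapsto z(T)$ be the period map of (5).

**Theorem 5** *Let $n=2$, let Assumptions 2–3 hold, and suppose that $L>m$ or that $\mathcal A$ is bounded. Let $v>0$ satisfy $\Gamma_p(v)<0$. For every continuous $\Phi:[-1,1]\to(-1,1)$ and every $\eta>0$, there are a boundary arc $J$ centered at $p$ and a cost*
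$$\phi_t(z)=\tfrac12(z-\theta(t))^\top Q(t)(z-\theta(t)),$$
*with $(\theta,Q)$ smooth and periodic and $Q(t)$ admissible, such that:*

*(i) $\mathcal P$ maps a neighborhood of $J$ in $\mathbb R^2$ into $J$, and $|\mathcal P-\Phi|<\eta$ on $J$ when $J$ is identified with $[-1,1]$ by rescaled arclength;*

*(ii) every solution starting in $J$ satisfies $|\nabla\phi_t(z(t))|\le v$ for all $t\geq 0$, and is therefore $(v,v/g)$-slow.* □

A smooth periodic cost can be generated by a harmonic oscillator, so it fits the exosystem model of Galarza-Jimenez et al. (2022). Their zeroth-order algorithm is

$$\dot{\hat z}=-(1-\alpha)\xi_\phi-\alpha\xi_c,\qquad \varepsilon_1\dot\xi_\phi=-\xi_\phi+\tfrac2a\mu\,\phi_t(z),\qquad\varepsilon_1\dot\xi_c=-\xi_c+\tfrac2a\mu\,c(z). \tag{9}$$

Here $z=\hat z+a\mu$, the value of $\alpha$ is chosen from $c(z)$ as in (5), and $\mu_j(t)=\cos(2\pi\kappa_jt/\varepsilon_2+\vartheta_j)$ with fixed distinct $\kappa_j>0$ and arbitrary phases. We omit their restriction of the filter states to a large ball, since these states stay bounded below.

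**Corollary 6** *Under the hypotheses of Theorem 5, for each $N\ge2$ the cost, of period $T$, can be chosen so that (ii) and both of the following hold.*

*(a) The map $\mathcal P|_J$ has topological entropy at least $\log N$, and it has periodic points of every least period.*

*(b) There are disjoint compact sets $U_1,\dots,U_N$, each meeting $J$, with $\mathcal P(U_i)\subset\mathrm{int}(U_i)$. Moreover, for each $R>0$ there is $\varepsilon^*>0$ such that, if $\varepsilon_1+a+\varepsilon_2/(a\varepsilon_1)\le\varepsilon^*$, every solution of (9) with $\hat z(0)\in U_i$ and $|\xi_\phi(0)|,|\xi_c(0)|\le R$ satisfies $\hat z(kT)\in U_i$ for all $k\in\mathbb N$.* □

Thus finer tuning of the dither and the filters does not remove the dependence on the initial condition.

**Remark 7** *Consider a half-plane with affine $c$, or a bounded planar set with $|\nabla c|=g$ on its boundary and maximal curvature $K$. Then $D\equiv0$, and $\Gamma_p=\Gamma$ for some $p$. Hence the conclusion of Theorem 2(ii) holds for all costs if $v<v^*$, and fails for some cost if $v>v^*$. The same is true for affine and spherical constraints in every dimension. Indeed, apply Theorem 5 in a plane that contains the normal direction or the center, and add to the cost $m/2$ times the squared distance to that plane. The plane is then invariant.* □

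**Remark 8** *The threshold is a worst case over costs, so a particular fast solution may be stable. The arc $J$ may be short, the period may be long, and for $L>m$ the Hessian in Theorem 5 varies in time. We do not prove that the term $\Lambda D(v)$ is sharp, or that Theorem 4 extends to curved constraints. The stability results concern (5), not (9).* □

## 5. Analysis

We first derive (6) and compare two nearby solutions. We then prove the global results, construct the periodic costs, and pass to the zeroth-order algorithm.

### 5.1. The Sliding Multiplier

We prove Lemma 1 except for uniqueness, which is obtained in Section 5.2.

The right-hand side of (5) is locally bounded, measurable in $t$, and outer semicontinuous in $z$ with nonempty compact convex values. Local solutions therefore exist (Filippov, 1988, §7). Where $c>0$, the value $c(z(t))$ is nonincreasing, so $\mathcal A$ is forward invariant. In the same region, convexity gives $\frac{d}{dt}\frac12|z-z_\circ|^2\le c(z_\circ)<0$, which bounds the entry time.

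At almost every time with $c(z)=0$ we have $\nabla c\cdot\dot z=0$. This excludes $\alpha=1$, and $\lambda:=\alpha/(1-\alpha)$ gives (6) and the stated formula. By orthogonality,
$$|\nabla\phi_t|^2=(1+\lambda)^2|\dot z|^2+\lambda^2|\nabla c|^2.$$
This gives the two bounds. Solutions are complete because $\nabla\phi_t$ grows at most linearly.

### 5.2. Comparison of Nearby Solutions

Let $z,\bar z$ be feasible solutions with multipliers $\lambda,\bar\lambda$, and put $\delta:=z-\bar z$, $r:=|\delta|$ and $e:=\delta/r$. Let $Q$ and $C$ be the averages of $\nabla^2\phi_t$ and $\nabla^2c$ over the segment $[\bar z,z]$. The matrix $Q$ is admissible, and subtracting the two copies of (6) gives

$$(1+\lambda)\dot\delta=-(Q+\lambda C)\delta-(\lambda-\bar\lambda)\big(\dot{\bar z}+\nabla c(\bar z)\big). \tag{10}$$

Define $b:=c/|\nabla c|$ if $K=0$, and $b(z):=\frac K2|z|_{\mathcal A_0}^2-\frac1{2K}$ otherwise. In the second case $\nabla b(z)=K(z-\mathrm{proj}_{\mathcal A_0}z)$. In both cases:

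- $\nabla b$ is $K$-Lipschitz, and $|\nabla b|\le1$ on $\mathcal A$;
- $b<0$ on $\mathrm{int}(\mathcal A)$, while $b=0$ and $\nabla b=\nu$ on $\mathrm{bd}(\mathcal A)$.

In particular, $y:=b(z)-b(\bar z)$ satisfies $|y|\le r$.

**Lemma 9** *Let Assumptions 1–3 hold. Let $\bar z$ be a bounded feasible solution on a time interval, with $|\dot{\bar z}|\le v$ and $\bar\lambda\le\Lambda$. Let $\gamma$ be a real number, of either sign, with*
$$\gamma<\gamma_0:=\min_{0\le l\le\Lambda}\frac{\Gamma(v)-lD(v)}{1+l}.$$
*Then there are $s,r_0>0$ such that, for every feasible solution $z$, the function $V:=W_s(r,|y|)$ satisfies $\dot V\le-\gamma V$ at almost every time with $0<r\le r_0$.* □

**Proof.** Since $\gamma<\Gamma(v)$, we can fix $s>v/g$ with
$$M-\ell\sqrt{1+s^2}-sKv>\gamma.$$
The function $V$ is absolutely continuous. All error terms below are uniform in $t$ and $z$ as $r\to0$.

*Case 1: $y\ne0$.* Let $\varsigma:=\operatorname{sign}y$. The solution with the smaller value of $b$ is interior, so at most one multiplier is positive. By (6),
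$$\dot\delta=-Q\delta-\lambda\big(\dot z+\nabla c(z)\big)+\bar\lambda\big(\dot{\bar z}+\nabla c(\bar z)\big).$$
If $\lambda>0$, then $\bar\lambda=0$, and so $|\dot z|\le|\nabla\phi_t(z)|\le|\dot{\bar z}|+Lr$. Hence
$$\dot\delta=-Q\delta-\varsigma k(u+\nu'),\qquad k\ge0.$$
Here either $k=0$, or $\nu'$ is the normal at the solution that lies on the boundary, $u\perp\nu'$, and $|u|\le(v+Lr)/g$.

We have $\dot y=\nabla b(z)\cdot\dot\delta+(\nabla b(z)-\nabla b(\bar z))\cdot\dot{\bar z}$. Therefore
$$\dot V\le\zeta\cdot\dot\delta+sKvr,\qquad\zeta:=P_1e+\varsigma P_2\nabla b(z).$$
Since $\varsigma\,e\cdot\nabla b(z)=|y|/r+O(r)$, relations (4) give
$$\zeta\cdot\delta=V+O(r^2),\qquad|\zeta|^2\le1+s^2+O(r).$$

If $k>0$, then $\nabla b(z)=\nu'+O(r)$, and (4) also gives $\varsigma\,\zeta\cdot\nu'\ge s-O(r)$. The component of $\zeta$ orthogonal to $\nu'$ thus has norm at most $1+O(r)$. It follows that
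$$\varsigma\,\zeta\cdot(u+\nu')\ge s-v/g-O(r)\ge0$$
for small $r$, so the boundary term can be dropped. By (2) and $r\le V$,
$$\dot V\le-\big(M-\ell\sqrt{1+s^2}-sKv-O(r)\big)V\le-\gamma V.$$

*Case 2: $y=0$.* Here $V=r$ and, almost everywhere, $\dot V=\dot r$. If both solutions are interior, then $\dot r\le-mr\le-\gamma r$.

Otherwise both are on the boundary. Put $u:=\dot{\bar z}$, $d:=\nabla c(\bar z)$, $\beta:=e\cdot u/|d|^2$ and $\zeta:=e-\beta d$. The formula for the multiplier gives $\lambda-\bar\lambda=O(r)$, so $\dot\delta=O(r)$ by (10). From $c(z)=c(\bar z)$ we get $e\cdot d=O(r)$, and hence
$$\zeta\cdot(u+d)=e\cdot d=O(r).$$
From $d\cdot u=0$ and $(d+C\delta)\cdot\dot z=0$ we get $d\cdot\dot\delta=-u^\top C\delta+O(r^2)$. Substituting these relations and (10) into $\dot r=\zeta\cdot\dot\delta+\beta\,d\cdot\dot\delta$ yields
$$(1+\bar\lambda)\frac{\dot r}{r}=-\big[\zeta^\top Qe+\beta\,u^\top Ce\big]-\bar\lambda\big(e+\beta(u-d)\big)^\top Ce+O(r).$$

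Up to an error $o(1)$, we may replace $C$ by $\nabla^2c(\bar z)$ and $e$ by a unit tangent vector at $\bar z$. Then $\zeta\cdot e=1$ and $|\zeta|^2\le1+v^2/g^2$. Also $|u^\top Ce|\le K|d||u|$, because $\nu$ is $K$-Lipschitz. By (2), the square bracket is at least $\Gamma(v)$. By (7), the next term is at most $\bar\lambda D(v)$. Thus $\dot r\le-(\gamma_0-o(1))r$. ■

On a compact time interval, every feasible solution satisfies the hypotheses of Lemma 9 for some $v$ and $\Lambda$. Grönwall's inequality then gives uniqueness in $\mathcal A$. Outside $\mathcal A$ the vector field is locally Lipschitz. This completes the proof of Lemma 1.

We also need the standard consequence of uniqueness for perturbed solutions.

**Lemma 10** *Let Assumptions 1–3 hold and let $z$ solve (5). Let $z_k:[0,T_k]\to\mathbb R^n$, with $T_k\le T$, be uniformly Lipschitz, with $z_k(0)\to z(0)$ and*
$$\dot z_k=-(1-\alpha_k)\nabla\phi_t(z_k)-\alpha_k\nabla c(z_k)+E_k,\qquad\|E_k\|_{L^1}\to0.$$
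*Suppose that $\alpha_k\in[0,1]$ is measurable, equals $0$ where $c(z_k)<-\eta_k$, and equals $1$ where $c(z_k)>\eta_k$, for some $\eta_k\to0$. Then $\sup_{[0,T_k]}|z_k-z|\to0$.* □

**Proof.** Extend $z_k$ and $\alpha_k$ by constants to $[0,T]$. Every subsequence has a further subsequence along which $T_k\to T'$, $z_k$ converges uniformly, and $\alpha_k$ converges weakly-$*$ in $L^\infty$. Passing to the limit in the integral equation shows that the limit solves (5) on $[0,T']$. By uniqueness it equals $z$ there. ■

In particular, solutions depend continuously on their initial conditions.

### 5.3. Stability Below the Speed Limit

**Proof of Theorem 2.** Here $\gamma_0=(\Gamma(v)-\Lambda D(v))/(1+\Lambda)$. Part (i) follows from Lemma 9 with $C_1=\sqrt{1+s^2}$ and $r_1=r_0/(2C_1)$.

For (ii), call two initial conditions equivalent if their solutions differ by $O(e^{-\gamma t})$. Given a slow solution $\bar z$, choose $t_1\ge t_0$ beyond the entry times of all solutions starting near $\bar z(0)$. Continuous dependence and (i) show that the class of $\bar z(0)$ contains a neighborhood of $\bar z(0)$. The classes thus partition the connected set into relatively open parts, so there is only one. ■

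**Proof of Corollary 3.** Feasible solutions satisfy $|\dot z|\le G$ and $\lambda\le\Lambda$. For the other speed bound we use the time-shift argument for monotone flows (Brezis, 1973).

Starting from the entry time, define a new time by $d\sigma=dt/(1+\lambda)$, and put $Z(\sigma):=z(t(\sigma))$. By (6),
$$Z'=-\nabla\phi_{t(\sigma)}(Z)-\lambda\nabla c(Z),\qquad|Z'|\le G.$$
The vector $\lambda\nabla c(Z)$ lies in the normal cone of $\mathcal A$ at $Z$, and $t(\sigma+h)-t(\sigma)\le(1+\Lambda)h$ for $h>0$. So $\Delta(\sigma):=Z(\sigma+h)-Z(\sigma)$ satisfies
$$\Delta\cdot\Delta'\le-m|\Delta|^2+(1+\Lambda)\omega h|\Delta|.$$
Integrating, dividing by $h$, and letting $h\to0$ gives
$$|\dot z|\le|Z'|\le Ge^{-m\sigma}+(1+\Lambda)\omega/m.$$

All solutions are therefore $(v,\Lambda)$-slow for every $v>v_0$. By continuity of $\Gamma$ and $D$, Theorem 2(ii) applies to the connected set $\mathbb R^n$. If the cost is $T$-periodic, compare $z(\cdot)$ with $z(\cdot+T)$. The sequence $z(kT)$ is then Cauchy, and its limit is the only fixed point of $\mathcal P$. ■

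### 5.4. Global Attraction for Affine Constraints

A distant solution may slide much faster than $v^*$, so the argument of Lemma 9 does not apply to it. We compensate by letting $s$ decrease with the distance on the side $y>0$.

**Proof of Theorem 4.** By Lemma 1 it suffices to treat feasible solutions. Rescaling $z$ by $1/g$, and both functions by $1/g^2$, we may assume $g=1$. Then $\nabla c=\nu$ and $y=\nu\cdot\delta$. With $w:=\dot{\bar z}$, equation (10) becomes

$$(1+\lambda)\dot\delta=-Q\delta-(\lambda-\bar\lambda)(w+\nu). \tag{11}$$

Write $\Gamma=\Gamma(v)>0$, and set
$$\epsilon:=\frac{\Gamma}{\sqrt{1+v^2}},\qquad h:=\frac{M}{2(1+v^2)},\qquad s(V):=\frac{v}{1+2hvV}.$$
Since $\ell=M/\sqrt{1+v^2}-\epsilon$ and $\sqrt x\le(1+x)/2$, we have
$$M-\ell\sqrt{1+\sigma^2}\ge\epsilon+h(v^2-\sigma^2).$$
Hence, for all $\sigma,V\ge0$,

$$V\big(M-\ell\sqrt{1+\sigma^2}\big)-\Big(\frac{\sigma}{s(V)}-1\Big)(v-\sigma)\ \ge\ \epsilon V+(\sigma-v)^2\Big(\frac1v+hV\Big)\ \ge\ \epsilon V. \tag{12}$$

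*The Lyapunov function.* For $y\le0$, let $V:=W_v(r,|y|)$. For $y\ge0$, let $V$ be the solution of
$$V=W_{s(V)}(r,y).$$
It exists and is unique because the right-hand side is bounded, continuous and nonincreasing in $V$. Both definitions give $V=r$ at $y=0$. The function $V$ is Lipschitz in $\delta$, and $r\le V\le r\sqrt{1+v^2}$.

For $y\ne0$, let $\zeta$ be the gradient of $\delta\mapsto W_s(|\delta|,|\nu\cdot\delta|)$ with $s$ frozen at its current value, which is $v$ or $s(V)$. For $y=0$, let $\zeta:=e$. For $y\le0$ we have $\dot V=\zeta\cdot\dot\delta$ almost everywhere. For $y>0$, implicit differentiation gives
$$\dot V=\frac{\zeta\cdot\dot\delta}{1+|s'(V)|\,\partial_sW_s},\qquad 0\le|s'(V)|\,\partial_sW_s\le V|s'(V)|\le\frac v4 .$$

It therefore suffices to prove

$$(1+\lambda)\,\zeta\cdot\dot\delta\le-\frac{\Gamma}{1+v^2}\,V. \tag{13}$$

Indeed, (13) makes $V$ nonincreasing. This bounds $z$, and hence $\lambda$, in terms of $R$, and exponential decay follows.

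For $y\neq0$, relations (4) give $\zeta\cdot\delta=V$ and $|\zeta|^2\le1+v^2$. By (2),

$$\zeta^\top Q\delta\ge\Gamma V. \tag{14}$$

*Case 1: $y<0$.* Then $\lambda=0$. By (4), $\zeta\cdot\nu\le-v$, so the tangential part of $\zeta$ has norm at most $1$. If $\bar\lambda>0$, then $w$ is tangential, and so $\zeta\cdot(w+\nu)\le0$. Now (13) follows from (11) and (14).

*Case 2: $y=0$.* If both solutions are interior, then $\dot r\le-mr$. Otherwise $e$, $w$ and $\dot\delta$ are tangential. Multiply (11) by $e-(e\cdot w)\nu$, which is orthogonal to $w+\nu$. By (2), $(1+\lambda)\dot r\le-\Gamma r$.

*Case 3: $y>0$.* Then $\bar\lambda=0$. If also $\lambda=0$, use (14). Assume from now on that $\lambda>0$, so that $\nu\cdot w=-\dot y$.

Write $s=s(V)$ and $\delta=X\tau+y\nu$, where $X\ge0$ and $\tau$ is a unit tangent vector. If $X>0$, multiplying (11) by $\tau+\sigma\nu$ and using (2) gives
$$(1+\lambda)\dot X+\sigma\dot y\le-M(X+\sigma y)+\ell r\sqrt{1+\sigma^2}+\lambda(v-\sigma).$$
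By (12) and $r\le V$, we conclude that for $\sigma\geq 0$,

$$X+\sigma y\ge V\ \text{ and }\ \lambda(v-\sigma)\le\Big(\frac\sigma s-1\Big)(v-\sigma)\quad\Longrightarrow\quad(1+\lambda)\dot X+\sigma\dot y\le-\epsilon V. \tag{15}$$

If $y\le sX$, then $V=X+sy$ and $\zeta\cdot\dot\delta=\dot X+s\dot y$. Taking $\sigma=(1+\lambda)s$ in (15) gives (13).

If $y>sX$, then $V=r\sqrt{1+s^2}$ and $\zeta\cdot\dot\delta=\sqrt{1+s^2}\,\dot r$. There are three possibilities.

(a) *$\dot y>0$.* The normal component of (11) reads $\dot y+\lambda=-\nu^\top Q\delta$, so $\lambda\le-\nu^\top Q\delta$. Thus
$$(1+\lambda)\dot r\le-e^\top Q\delta+\lambda v\le-(e+v\nu)^\top Q\delta.$$
The vector $e+v\nu$ has a component $\beta\ge1$ along $e$, and its norm is at most $\sqrt{\beta^2+v^2}\le\beta\sqrt{1+v^2}$. By (2), $(1+\lambda)\dot r\le-\Gamma r$.

(b) *$\dot y\le0$ and $y\ge vX$.* Then $\delta\cdot(w+\nu)\ge-vX+y(1-\dot y)\ge0$. By (11), $(1+\lambda)\dot r\le-mr$.

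(c) *$\dot y\le0$ and $sX<y<vX$.* Take $\sigma:=\min\{v,(1+\lambda)y/X\}\ge y/X$. Then $X+\sigma y\ge r^2/X\ge V$. Either $\sigma=v$, or $\sigma<v$ and $\lambda=\sigma X/y-1\le\sigma/s-1$. So (15) applies. Since $\dot y\le0$,
$$(1+\lambda)\frac{r\dot r}{X}\le(1+\lambda)\dot X+\sigma\dot y\le-\epsilon V.$$
As $X/r\ge(1+v^2)^{-1/2}$, this gives $(1+\lambda)\dot r\le-\Gamma V/(1+v^2)$.

Each of these three estimates implies (13). ■

### 5.5. Realization of Interval Maps Above the Speed Limit

Let $n=2$ and fix $v$. For a boundary point $p$, let $p[x]$ be the boundary point at signed arclength $x$ from $p$, and let $\tau_p$ and $\nu_p$ be the unit tangent and normal at $p$. We prescribe a quadratic cost by its gradient, an affine function of $z$ with admissible linear part.

Call a continuous $f:\mathbb R\to\mathbb R$ *realizable from $p$ to $q$* if, for each compact interval $I$, there is $v'<v$ with the following property. For all small $\varepsilon>0$, some quadratic cost, piecewise continuous on a finite time interval, steers
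$$p[\varepsilon x]\quad\text{to}\quad q[\varepsilon f(x)+o(\varepsilon)],\qquad\text{uniformly in }x\in I,$$
with $|\nabla\phi_t|\le v'$ along these solutions. Concatenating costs shows that realizable maps can be composed.

The basic step lifts a short arc off the boundary, tilts it, and lands it again. Points that land earlier are slowed down earlier, so a common tangential input displaces them by different amounts.

**Lemma 11** *Let Assumptions 2–3 hold. Let $\pi:[0,T_0]\to\mathcal A$ be a $C^1$ path between boundary points $p$ and $q$, with $|\dot\pi|<v$. Let $Q(t)$ be continuous and admissible, and let $S$ be the transition matrix of $\dot\delta=-Q(t)\delta$ over $[0,T_0]$. Put*
$$A:=\tau_q\cdot S\tau_p,\qquad B:=\nu_q\cdot S\tau_p,\qquad g_q:=|\nabla c(q)|.$$
*If $B\ne0$, every $C^1$ function $f$ with $|f'-A|<v|B|/g_q$ everywhere is realizable from $p$ to $q$.* □

**Proof.** *Flight.* Choose $\varrho>0$ with $z_\circ+\varrho\mathbb B\subset\mathcal A$, and $R$ with $R\varrho>\max_I|x|$. Put $\pi_\varepsilon:=\pi+\varepsilon R(z_\circ-\pi)$. By convexity, $\pi_\varepsilon(t)+\varepsilon R\varrho\,\mathbb B\subset\mathcal A$. Prepend to $\pi_\varepsilon$ the segment from $p$ to its initial point, traversed at speed $v/2$ with $Q=mI$. This takes time $O(\varepsilon)$. Along the whole path use
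$$\nabla\phi_t(z)=Q(t)\big(z-\pi_\varepsilon(t)\big)-\dot\pi_\varepsilon(t).$$

The unconstrained gradient flow from $p[\varepsilon x]$ is $\pi_\varepsilon+\delta$, where $\dot\delta=-Q\delta$ and $|\delta|\le\varepsilon|x|$. On the prepended segment, $c$ decreases along this curve for small $\varepsilon$, because $\nabla c(p)\cdot(z_\circ-p)<0$. Afterwards the curve is feasible because $|\delta|<\varepsilon R\varrho$. It is therefore the solution of (5). Along it $|\nabla\phi_t|=|\dot\pi_\varepsilon|+O(\varepsilon)$, and it ends at
$$q+\varepsilon(Ax+x_0)\tau_q-\varepsilon(h_0-Bx)\nu_q+O(\varepsilon^2).$$
Here $x_0:=R\,\tau_q\cdot(z_\circ-q)$ and $h_0:=R\,\nu_q\cdot(q-z_\circ)\ge R\varrho$. Since $|B|\le1$, the rescaled depths $h=h_0-Bx$ fill an interval $[h_-,h_+]\subset(0,\infty)$.

*Landing.* Define $F$ on $[h_-,h_+]$ by $F(h_0-Bx):=f(x)-Ax-x_0$. Then $\max|F'|<v/g_q$. Choose $w\in(0,v/2)$ with
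$$(g_q+w)^2\max|F'|^2+w^2<v^2.$$
For some $h_1\ge h_++1$, define $u:[0,h_1]\to\mathbb R$ by
$$u=(g_q+w)F'\ \text{ on }[h_-,h_+],\qquad u=\pm v/2\ \text{ on }(h_++1,h_1],\qquad u=0\ \text{ elsewhere}.$$
The sign and $h_1$ are fixed below, independently of $\varepsilon$. Restart the clock, and for $0\le t\le\varepsilon h_1/w$ use
$$\nabla\phi_t(z)=m(z-q)-u(wt/\varepsilon)\,\tau_q-w\,\nu_q .$$

The solutions stay within $O(\varepsilon)$ of $q$. There $|\nabla\phi_t|$ is at most some $v'<v$, and $-\nabla\phi_t$ has outward normal component $w+O(\varepsilon)>0$. A solution of rescaled depth $h$ therefore reaches the boundary at time $\varepsilon h/w+O(\varepsilon^2)$ and stays on it. Its tangential velocity is $u+O(\varepsilon)$ before that time. Afterwards $\lambda=w/g_q+O(\varepsilon)$, so by (6) the tangential velocity is $g_qu/(g_q+w)+O(\varepsilon)$. Up to $O(\varepsilon^2)$, the tangential displacement is
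$$\frac\varepsilon w\left(\int_0^hu+\frac{g_q}{g_q+w}\int_h^{h_1}u\right)=\varepsilon\left(F(h)-F(h_-)+\frac{g_q}{w(g_q+w)}\int_0^{h_1}u\right).$$
Choose the sign and $h_1$ so that the last two terms cancel. The solution then ends at $q[\varepsilon f(x)+O(\varepsilon^2)]$. ■

**Proof of Theorem 5.** *Step 1: amplification.* Choose $0<v_1<v$ with $\Gamma_p(v_1)<0$, and put $\sigma:=v_1/|\nabla c(p)|$. Let $R_\pm$ be the orthogonal reflection that sends $\tau_p$ to $(\tau_p\pm\sigma\nu_p)/\sqrt{1+\sigma^2}$. The matrices $Q_\pm:=MI-\ell R_\pm$ are admissible.

For small $T_0$, let $q:=p[v_1T_0]$. Apply Lemma 11 to the boundary path from $p$ to $q$ at speed $v_1$ with $Q_+$, and to the reverse path with $Q_-$. Using $S=I-T_0Q_\pm+O(T_0^2)$ and the Frenet equations, we obtain
$$A_\pm=1-T_0\Big(M-\frac{\ell}{\sqrt{1+\sigma^2}}\Big)+o(T_0),\qquad B_\pm=\pm T_0\Big(K_pv_1+\frac{\ell\sigma}{\sqrt{1+\sigma^2}}\Big)+o(T_0).$$
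Consequently
$$k_\pm:=A_\pm+\sigma|B_\pm|=1-T_0\,\Gamma_p(v_1)+o(T_0).$$
Fix $T_0$ so small that $k_\pm>1$ and $\sigma<v/g_q$. Then $B_\pm\ne0$, since $A_\pm\le1$. By Lemma 11, the maps $x\mapsto k_\pm x$ are realizable in the two directions. Repeating the round trip realizes $x\mapsto kx$ from $p$ to $p$ for arbitrarily large $k$.

*Step 2: folding.* We claim that every $C^1$ function with sufficiently small $\sup|f'|$ is realizable from $p$ to $p$.

If $L>m$, use the constant path at $p$, and put
$$\chi(t):=\cos(\ell t)\,\tau_p+\sin(\ell t)\,\nu_p,\qquad Q(t):=MI-\chi\dot\chi^\top-\dot\chi\chi^\top .$$
The eigenvalues of $Q(t)$ are $M\pm\ell$, and $\delta=e^{-Mt}\chi$ solves $\dot\delta=-Q\delta$. After a quarter turn of $\chi$ we have $A=0$ and $B\neq0$, so Lemma 11 gives the claim.

If $\mathcal A$ is bounded, choose $q$ with $\nu_q=\tau_p$. Travel along the chord from $p$ to $q$ and back, with $Q=mI$. Both trips have $A=0$ and $B\ne0$. Realize $f/k_0$ on the first trip and $x\mapsto k_0x$ on the second, for a fixed small $k_0>0$. This proves the claim.

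Writing $f=k\cdot(f/k)$ and using Step 1, we conclude that every $C^1$ function with bounded derivative is realizable from $p$ to $p$.

*Step 3: a smooth periodic cost.* We may assume $\max|\Phi|+\eta<1$. Choose a $C^1$ function $f$ with bounded derivative and $|f-\Phi|<\eta/3$ on $[-1,1]$. Precede and follow its realization by a holding stage of duration $\varepsilon$ with
$$\nabla\phi_t(z)=m(z-p)-\tfrac v2\,\nu_p .$$
During such a stage, both vector fields in (5) point transversally toward the boundary near $p$. Boundary points within $O(\varepsilon)$ of $p$ move by only $O(\varepsilon^2)$.

Fix a small $\varepsilon$, let $J:=\{p[\varepsilon x]:|x|\le1\}$, and extend the cost periodically, with period $T$. Its period map sends $J$ into $J$ and is within $2\eta/3$ of $\Phi$. Along solutions from $J$ we have $|\nabla\phi_t|\le v'<v$.

Now replace $\nabla\phi_t$ by the average of $\nabla\phi_{t+t'}$ against a smooth probability density supported in $t'\in[0,1/j]$. The new gradient is smooth and periodic in $t$, and affine in $z$ with admissible linear part. It thus has the form $Q(t)(z-\theta(t))$. For $1/j<\varepsilon$ it is unchanged on $(T-\varepsilon,T]$.

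The coefficients converge in $L^1$ as $j\to\infty$. By Lemma 10 and compactness of $J$, the new solutions starting in $J+j^{-1}\mathbb B$ are uniformly close on $[0,T]$ to old solutions starting in $J$. At time $T-\varepsilon$ they are therefore arbitrarily close to the boundary, and the holding stage brings them onto it before time $T$. This proves (i) for large $j$.

If $z^{\rm new}$ and $z^{\rm old}$ start at the same point of $J$, then for $t\in[0,T]$, almost every $t'\in[0,1/j]$, and large $j$,
$$|\nabla\phi^{\rm old}_{t+t'}(z^{\rm new}(t))|\le v'+L\,|z^{\rm new}(t)-z^{\rm old}(t+t')|\le v .$$
Averaging over $t'$ gives (ii) on one period. Since $\mathcal P(J)\subset J$, it holds for all time. ■

### 5.6. Chaos and the Zeroth-Order Dynamics

**Proof of Corollary 6.** Take $2N$ disjoint nondegenerate closed intervals in $(-1,1)$. Choose $\Phi$ so that the image of each of the first $N$ contains all of them in its interior. Let $\Phi$ send each of the others, $J_1,\dots,J_N$, to its own midpoint. Apply Theorem 5 with a small $\eta$.

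The image under $\mathcal P$ of each of the first $N$ intervals still covers all of them. A continuous interval map with such a horseshoe has entropy at least $\log N$ and periodic points of all least periods (Block and Coppel, 1992). This proves (a).

The map $\mathcal P$ is continuous, sends a neighborhood of $J$ into $J$, and sends $J_i$ into its relative interior. For small $\eta'>0$, the sets $U_i:=J_i+\eta'\mathbb B$ are therefore disjoint and satisfy $\mathcal P(U_i)\subset J_i\subset\mathrm{int}(U_i)$.

It remains to treat (9). For $f\in\{\phi_t,c\}$, let $E_f:=\xi_f-\nabla f(\hat z)$. Let $R'\ge1$ bound these errors at time $0$, and put $\epsilon:=\varepsilon_1+a+\varepsilon_2/(a\varepsilon_1)$. Fix a ball whose interior contains all solutions of (5) on $[0,T]$ that start in $\bigcup_iU_i$. Stop the solution of (9) at time $T$, or earlier if $\hat z$ reaches the boundary of this ball or some $|E_f|$ reaches $R'+1$.

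Until then, $\hat z$ has a Lipschitz constant independent of the tuning. Taylor expansion gives
$$\varepsilon_1\dot E_f=-E_f+\tfrac2a\mu f(\hat z)+(2\mu\mu^\top-I)\nabla f(\hat z)+O(a+\varepsilon_1).$$
Since the frequencies are positive and distinct, $\mu$ and $2\mu\mu^\top-I$ have primitives of size $O(\varepsilon_2)$, uniformly in the phases. Variation of constants and one integration by parts yield
$$|E_f(t)|\le R'e^{-t/\varepsilon_1}+O(\epsilon).$$

For small $\epsilon$, the errors thus never reach $R'+1$, and their $L^1$ norms are $O(\epsilon)$. Moreover $c(z)=c(\hat z)+O(a)$. By Lemma 10 and compactness of $U_i$, as $\epsilon\to0$ the path $\hat z$ becomes uniformly close to the solution of (5) with the same initial point. It is therefore not stopped before $T$, and it satisfies $\hat z(T)\in U_i$ and $|E_f(T)|\le R'$. The estimates are uniform in the phases, so induction over periods proves (b). ■

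## 6. Illustrative Examples

**Example 1.** The first example of Galarza-Jimenez et al. (2022) has
$$\phi_t(z)=\tfrac14|z-\theta(t)|^2,\qquad c(z)=|z-(10,10)|^2-25.$$
Here $m=L=1/2$, $g=10$, $K=1/5$ and $D\equiv0$, so $v^*=5$. Their target is $\theta(t)=(10+5\cos0.1t,\ 10+5\sin0.2t)$. We may take $\omega/m=\sqrt5/2$ and $\Lambda=(\sqrt2-1)/4$, which gives $v_0<1.25$. By Corollary 3, system (5) has a single periodic response, and it attracts every solution exponentially.

Since $L=m$, the cost in Theorem 5 is again $\frac14|z-\theta(t)|^2$. So another smooth periodic target makes the same system chaotic, on an arc whose solutions never move faster than $5.01$. Replacing $c$ by $kc$ leaves the optimization problem unchanged and moves the limit to $5\sqrt k$.

Their second example has an isotropic cost and an affine constraint. This is the one case in which $v^*=\infty$.

**Example 2.** For an affine constraint, the limit is already sharp with a constant Hessian. Let $L>m$, $c(z)=z_2$, and
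$$Q=\frac1{L+m}\begin{bmatrix}2mL&(L-m)\sqrt{mL}\\(L-m)\sqrt{mL}&L^2+m^2\end{bmatrix}.$$
The eigenvalues of $Q$ are $m$ and $L$, and $Q_{11}/Q_{12}=v^*$. Given smooth functions $\bar x(t)$ and $\bar\lambda(t)>0$, take $\phi_t(z)=\frac12(z-\theta)^\top Q(z-\theta)$ with
$$\theta=(\bar x,0)+Q^{-1}\big((1+\bar\lambda)\dot{\bar x},\ \bar\lambda\big).$$
By (6), $(\bar x,0)$ is a solution with multiplier $\bar\lambda$. As long as $Q_{12}x<\bar\lambda$, a second sliding solution $(\bar x+x,0)$ obeys

$$\dot x=\frac{Q_{12}\,(\dot{\bar x}-v^*)}{1+\bar\lambda-Q_{12}x}\;x. \tag{16}$$

Suppose that $\bar x$ is periodic and that $\dot{\bar x}>v^*$ at some time. Choose $\bar\lambda$ with the same period, equal to $1$ near that time and very large wherever $\dot{\bar x}\le v^*$. Then $(\dot{\bar x}-v^*)/(1+\bar\lambda)$ has positive mean, so the periodic solution is unstable.

Equation (16) also shows what the limit means. Take the unbounded ramp $\bar x=vt$ with $v>v^*$ and $\bar\lambda=1$. A solution that starts any distance behind has $x\to-\infty$, and its velocity tends to exactly $v^*$. It never catches up.

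## 7. Conclusions

Switching between the gradients of the cost and the constraint reproduces the orbits of the projected gradient flow on static problems, but not its response to a moving cost. For smooth, strongly convex costs and affine or spherical constraints, the root of (1) is the exact worst-case speed below which bounded solutions are exponentially stable. In the affine case the attraction is global. Above that speed, periodic quadratic costs produce chaos and, in the plane, arbitrarily many regimes that persist in the zeroth-order algorithm. On bounded feasible sets, a large enough gain on the constraint function restores a unique response of the switched flow. Whether a single slow solution attracts all others when the boundary is curved remains open.
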